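# Weak Update Criteria for Reduced Hessian SQP: Two Critical Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive curvature criterion of Xie and Byrd updates the BFGS matrix in reduced Hessian SQP when $s^Ty>\zeta\|v\|^2$, where $v$ is the vertical part of the step. We ask how far the exponent 2 can be raised, for $C^2$ problems and backtracking on the $l_1$ merit function. For bounded runs with regular constraints and uniformly positive reduced Hessians, global convergence holds for exponents $2<p\le3$. For $p>3$, and for the plain test $s^Ty>0$, the method can converge to a nonstationary point, even when it starts arbitrarily near a strong minimizer with the exact reduced Hessian. Runs that converge to a strong minimizer do so R-linearly if $2<p<5/2$, but can be sublinear if $5/2<p\le3$. For $5/2<p\le8/3$ their error is $O((\ln k/k)^{(7-2p)/(4p-10)})$, and this exponent cannot be increased.

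**Key words.** constrained optimization, quasi-Newton methods, reduced Hessian algorithms, update criteria, counterexamples

**AMS subject classifications.** 65K05, 90C53, 90C55

## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^t$ and $m=n-t\ge1$. Reduced Hessian successive quadratic programming (RHSQP) stores only an $m\times m$ matrix $B_k$, which models the Hessian of the Lagrangian on the tangent space. Each search direction has a horizontal part $h_k$ in that space and a vertical part $v_k$ that solves the linearized constraints.

There are two ways to obtain a secant pair $(s_k,y_k)$ for $B_k$. Coleman and Conn [5] difference the gradient along $h_k$, which costs a second gradient evaluation. Byrd and Nocedal [4] proved global and R-linear convergence for that strategy. The cheaper way is to difference over the whole step. Then $y_k$ carries an error proportional to the vertical step, and an update criterion decides which pairs to use.

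Nocedal and Overton [10] update only when $\|v_k\|/\|h_k\|$ is below a summable sequence. Other criteria appear in [1, 7, 9]. Xie and Byrd [15] found that frequent skipping is costly. They proved global and R-linear convergence for the more permissive test $s_k^Ty_k>\zeta\|\alpha_kv_k\|^2$, where $\alpha_k$ is the step length. Like Powell's analysis of BFGS [11], their proof rests on the bounds

$$s_k^Ty_k\ge\gamma\|s_k\|^2,\qquad \|y_k\|^2\le C\,s_k^Ty_k\tag{1.2}$$

for all accepted pairs.

Since admitting more updates helps in practice, it is natural to ask how many more can be admitted, and whether anything beyond $s_k^Ty_k>0$ is needed. We study the tests

$$s_k^Ty_k>\zeta\|\alpha_kv_k\|^p,\qquad p>2.\tag{1.3}$$

For small vertical steps these weaken as $p$ grows, and none of them implies (1.2). We know of no earlier analysis of this range. The table summarizes our results. The guarantees require Assumption 3.1, and the rates concern runs that converge to a strong minimizer. We write $b(p)=(7-2p)/(4p-10)$.

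| Exponent | Guarantee | Example |
|---|---|---|
| $2<p<5/2$ | R-linear convergence | |
| $p=5/2$ | error $O(e^{-\gamma\sqrt k})$ | |
| $5/2<p\le8/3$ | error $O((\ln k/k)^{b(p)})$ | error $k^{-b+o(1)}$ for any $b>b(p)$ |
| $8/3<p<3$ | polynomial rate | the same |
| $p=3$ | global convergence | the same |
| $p>3$, or $\zeta=0$ | | convergence to a nonstationary point |

Thus $3$ is the critical exponent for convergence, and $5/2$ is the critical exponent for R-linear convergence on $C^2$ problems. A contaminated update can give $B_k$ a large eigenvalue in the direction of the reduced gradient. This shortens the horizontal steps, so a tiny vertical step can contaminate a later update and renew the damage. The exponent $p$ decides whether this cycle can sustain itself.

We use the trace–determinant function of Byrd and Nocedal [3]. We also need the recovery from a bad matrix to take a time logarithmic in its condition number. Rodomanov and Nesterov [12] obtained such a dependence in the unconstrained case from log-determinant potentials. Our argument follows that idea, with a potential that is essentially the S-divergence [13].

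The classical examples of Byrd [2] and Yuan [16] show only that RHSQP need not be one-step superlinear. Our examples prescribe the iterates and then fit a problem to them, as Dai [6] did for nonconvex BFGS. The recent DFP counterexample of Liu et al. [8] also uses a spiral of two-step cycles and a similar separation estimate.

Section 2 states the algorithm. Section 3 proves global convergence, Section 4 proves the rates, and Section 5 gives the examples. Unmarked norms are Euclidean. The letters $C$ and $\gamma$ denote positive constants that do not depend on the iteration and may change from line to line.

## 2. The Update Criteria and the RHSQP Algorithm

Let $g=\nabla f$, $A=\nabla c$ and $L(x,\lambda)=f(x)+\lambda^Tc(x)$. Let $Z(x)$ be a basis matrix for the null space of $A(x)^T$. As in [15], $A_L^{-1}$ and $Z_L^{-1}$ are left inverses with $Z_L^{-1}A_L^{-T}=0$. Define

$$\lambda_k=-(A_k)_L^{-1}g_k,\quad r_k=Z_k^Tg_k,\quad u_k=-B_k^{-1}r_k,\quad \delta_k=r_k^TB_k^{-1}r_k,$$

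$$h_k=Z_ku_k,\qquad v_k=-(A_k)_L^{-T}c_k,\qquad d_k=h_k+v_k.$$

The merit function is $\phi_\mu=f+\mu\|c\|_1$.

**Algorithm 2.1.** Choose $\eta\in(0,\frac12)$, $0<\tau\le\tau'<1$, $\rho>0$, $\mu>0$, a point $x_1$ and a positive definite $B_1$. For $k=1,2,\dots$:

1. Compute $d_k$. If $\mu<\|\lambda_k\|_\infty+\rho$, replace $\mu$ by $\|\lambda_k\|_\infty+2\rho$.
2. Starting from $\alpha_k=1$, multiply $\alpha_k$ by factors in $[\tau,\tau']$ until
$$\phi_\mu(x_k+\alpha_kd_k)\le\phi_\mu(x_k)+\eta\alpha_kD\phi_\mu(x_k;d_k).$$
3. Set $x_{k+1}=x_k+\alpha_kd_k$, $s_k=\alpha_ku_k$ and $y_k=Z_k^T[\nabla_xL(x_{k+1},\lambda_k)-\nabla_xL(x_k,\lambda_k)]$.
4. If (1.3) fails, set $B_{k+1}=B_k$. Otherwise set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.$$

For $W=B^{-1}$ the update reads

$$W_+=PWP^T+\frac{ss^T}{s^Ty},\qquad P=I-\frac{sy^T}{s^Ty}.\tag{2.1}$$

Since $A_k^Td_k=-c_k$, the directional derivative satisfies

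$$D\phi_\mu(x_k;d_k)=-\delta_k+\lambda_k^Tc_k-\mu\|c_k\|_1\le-\delta_k-\rho\|c_k\|_1.\tag{2.2}$$

In Sections 3 and 4 we take $p>2$ and $\zeta>0$, and assume that no iterate is a Kuhn–Tucker point. Constants may depend on the run, and we discard finitely many initial iterations whenever convenient.

## 3. Global Convergence

**Assumption 3.1.**

1. The functions $f$ and $c$ are $C^2$ on $\mathbb R^n$, and the iterates lie in a compact convex set $D$.
2. On $D$, the matrix $A$ has full rank, $Z$ and $A_L^{-1}$ are Lipschitz continuous, and $Z_L^{-1}$ is bounded.
3. There is $m_0>0$ such that, for large $k$, $h^T\nabla^2_{xx}L(x,\lambda_k)h\ge m_0\|h\|^2$ whenever $A_k^Th=0$ and $x\in[x_k,x_{k+1}]$.

The multipliers are bounded, so we may take $\mu$ constant. Then $\phi_k=\phi_\mu(x_k)$ decreases to a limit, and

$$\Omega_k:=\phi_k-\phi_{k+m+2}\to0.$$

Note also that $\|v_k\|\asymp\|c_k\|$.

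**Lemma 3.1.** *Under Assumption 3.1,*

$$\phi_k-\phi_{k+1}\ge\gamma\alpha_k(\delta_k+\|c_k\|),\tag{3.1}$$

$$\alpha_k\ge\min\{1,\ \gamma(\delta_k+\|c_k\|)/\|d_k\|^2\},\tag{3.2}$$

$$\|c_{k+1}\|\le(1-\alpha_k)\|c_k\|+C\|\alpha_kd_k\|^2,\tag{3.3}$$

$$\|y_k\|\le C\|\alpha_kd_k\|,\qquad s_k^Ty_k\ge\gamma\|s_k\|^2-C\|\alpha_kc_k\|^2,\tag{3.4}$$

$$\|\alpha_kd_k\|^2\le C(\phi_k-\phi_{k+1}+\|c_k\|).\tag{3.5}$$

*Proof.* The line search and (2.2) give (3.1). If $\alpha_k<1$, the last rejected step length $\tilde\alpha$ is at most $\alpha_k/\tau$, so its trial point is within $\operatorname{diam}(D)/\tau$ of $D$. The merit function there is at most $\phi_k+\tilde\alpha D\phi_\mu(x_k;d_k)+C\tilde\alpha^2\|d_k\|^2$, and the rejection gives (3.2). Taylor's theorem gives (3.3).

Let $\bar G_k$ be the average of $\nabla_{xx}^2L(\cdot,\lambda_k)$ over the step. Then $y_k=Z_k^T\bar G_k(Z_ks_k+\alpha_kv_k)$, which gives (3.4). Finally, $\nabla_xL(x_k,\lambda_k)^Td_k=-\delta_k$, so

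$$-\alpha_k\delta_k+\gamma\|s_k\|^2-C\|c_k\|^2\le L(x_{k+1},\lambda_k)-L(x_k,\lambda_k)\le\phi_{k+1}-L(x_k,\lambda_k)\le C\|c_k\|.$$

With (3.1), this gives (3.5). □

Fix a large $K\ge1$. Call step $k$ *horizontal* if $\|u_k\|>K\|c_k\|$, and *vertical* otherwise. At a horizontal step, put $q_k=\delta_k/\|u_k\|^2$. Then (3.2) and (3.4) give

$$s_k^Ty_k\ge\gamma\|s_k\|^2,\qquad\|y_k\|\le C\|s_k\|,\qquad\alpha_k\ge\alpha_0\min\{1,q_k\},\tag{3.6}$$

where $\alpha_0\in(0,1)$ does not depend on $K$. The update is made, because $\zeta\|\alpha_kv_k\|^p\le C\|s_k\|^2/K^2$.

At a vertical step, $\|d_k\|\le C\|c_k\|$, so $\alpha_k\ge\gamma$ by (3.2). By (3.1), $c_k\to0$ along these steps. Hence, for large vertical $k$,

$$\alpha_k=1,\qquad 0<\|c_k\|\le\tfrac12,\qquad\phi_k-\phi_{k+1}\ge\gamma\|c_k\|,\qquad\|c_{k+1}\|\le C\|c_k\|^2.\tag{3.7}$$

A vertical step at which (1.3) holds is a *vertical update*. It satisfies

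$$\frac{\|y_k\|^2}{s_k^Ty_k}\le C\|c_k\|^{2-p},\qquad\ln\frac{s_k^TB_ks_k}{s_k^Ty_k}\le C\ln\frac1{\|c_k\|}.\tag{3.8}$$

The next lemma is the key estimate. It relates a vertical update to the progress made in the following $m+1$ steps, regardless of the condition number of $B_k$.

**Lemma 3.2.** *At every vertical update, $\delta_k\le C\|c_k\|\sqrt{\Omega_k}$.*

*Proof.* Write $\Omega=\Omega_k$. By (3.7), $\|c_k\|\le C\Omega$. Induction with (3.5) and (3.3) gives

$$\|c_j\|+\|x_{j+1}-x_j\|^2+\|r_{j+1}-r_j\|^2\le C\Omega,\qquad k\le j\le k+m+1.\tag{3.9}$$

We claim that there is $j\in[k+1,k+m+1]$ such that $\delta_j\le C\Omega$ and steps $k+1,\dots,j-1$ are horizontal. To find it, we maintain a splitting $B_j^{-1}=R_j+E_j$ into positive semidefinite matrices with

$$\operatorname{rank}R_j\le m-(j-k-1),\qquad\|E_j\|\le C,\qquad r_j^TE_jr_j\le C\Omega.$$

We start with $E_{k+1}=0$. The claim holds at $j$ in each of three cases:

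- Step $j$ is vertical. Then $\delta_j\le\|r_j\|\|u_j\|\le C\|c_j\|$.
- Step $j$ is horizontal and $q_j\ge1$. Then (3.6) and (3.1) apply.
- We have $r_j^TR_jr_j\le r_j^TE_jr_j$. Then $\delta_j\le2r_j^TE_jr_j$.

Suppose none of these occurs, and drop the index $j$. Now $\alpha\ge\alpha_0q$, so

$$(s^Tr)^2/\|s\|^2=q\delta\le C\Omega.$$

By (3.9), also $|s^Tr_+|\le C\sqrt\Omega\,\|s\|$. Thus the matrix $P$ of (2.1) satisfies $\|P\|\le C$ and $\|P^Tr_+-r\|\le C\sqrt\Omega$.

Since $Ps=0$, we have $PRr=-PEr$. Therefore $B_+^{-1}=R_++E_+$, where

$$R_+=P\Big(R-\frac{Rrr^TR}{r^TRr}\Big)P^T,\qquad E_+=P\Big(E+\frac{Err^TE}{r^TRr}\Big)P^T+\frac{ss^T}{s^Ty}.$$

The rank of $R_+$ is less than that of $R$. Since $r^TEr<r^TRr$, we have $E_+\preceq2PEP^T+ss^T/s^Ty$. This gives $\|E_+\|\le C$ and $r_+^TE_+r_+\le C\Omega$. After at most $m$ such steps $R_j=0$ and the third case occurs, which proves the claim.

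For this $j$, (3.6) gives $B_j\preceq B_{k+1}+CI$. Hence $s_k^TB_js_k\le s_k^Ty_k+C\|s_k\|^2\le C\|c_k\|^2$. By (3.9) and the Cauchy–Schwarz inequality,

$$\delta_k=|s_k^Tr_k|\le(s_k^TB_js_k)^{1/2}\delta_j^{1/2}+\|s_k\|\|r_j-r_k\|\le C\|c_k\|\sqrt\Omega.\qquad\square$$

Let $\psi_k=\operatorname{tr}B_k-\ln\det B_k$, as in [3]. Then $\psi_k\ge\frac12\|B_k\|>0$.

**Lemma 3.3.** *At a horizontal step, $\psi_{k+1}-\psi_k\le C$. Moreover, $\psi_{k+1}-\psi_k\le-1$ unless $\phi_k-\phi_{k+1}\ge\gamma(\|r_k\|^2+\|c_k\|)$. At a vertical update,*

$$\psi_{k+1}-\psi_k\le\|c_k\|^{2-p}\Big(C-\gamma\,\frac{\|r_k\|^2}{\|c_k\|^{3-p}\sqrt{\Omega_k}}\Big).\tag{3.10}$$

*Proof.* At every update,

$$\psi_{k+1}-\psi_k=\frac{\|y_k\|^2}{s_k^Ty_k}-\frac{\|r_k\|^2}{\delta_k}+\ln\frac{s_k^TB_ks_k}{s_k^Ty_k}.$$

With (3.8) and Lemma 3.2, this gives (3.10).

At a horizontal step, (3.6) and $q_k\le\|r_k\|^2/\delta_k$ bound the right side by

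$$C-\tfrac12\|r_k\|^2/\delta_k+(\ln q_k-\tfrac12q_k).$$

This is at most $C$. If it exceeds $-1$, then $\delta_k\ge\gamma\|r_k\|^2$ and $q_k\ge\gamma$. In that case $\alpha_k\ge\gamma$, and (3.1) gives the stated decrease. □

**Theorem 3.4.** *If Assumption 3.1 holds and $2<p\le3$, then for any positive definite $B_1$,*

$$\liminf_{k\to\infty}\,(\|Z_k^Tg_k\|+\|c_k\|)=0.$$

*Proof.* Suppose $\|r_k\|+\|c_k\|$ is bounded away from zero. Since $\phi_k-\phi_{k+1}\to0$, every late horizontal step reduces $\psi$ by at least 1. Along vertical updates, $c_k\to0$, $\|r_k\|\ge\gamma$ and $\Omega_k\to0$. Since $p\le3$, (3.10) shows that late vertical updates also reduce $\psi$ by at least 1.

As $\psi_k>0$, there are only finitely many updates. So all late steps are vertical and $B_k$ is eventually constant. Then $\|r_k\|\le C\|c_k\|\to0$, a contradiction. □

## 4. Local Convergence and Rates

### 4.1. Behavior near a strong minimizer

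**Assumption 4.1.** Parts 1 and 2 of Assumption 3.1 hold. The interior of $D$ contains a *strong minimizer* $x^*$, that is, a Kuhn–Tucker point with multiplier $\lambda^*$ at which $H^*=Z(x^*)^T\nabla^2_{xx}L(x^*,\lambda^*)Z(x^*)$ is positive definite.

By [15, Lemma 4.1], if $\mu>\|\lambda^*\|_\infty$ and $x$ is near $x^*$, then

$$\|Z^Tg\|+\|c\|\asymp\|x-x^*\|,\qquad\gamma\|x-x^*\|^2\le\phi_\mu(x)-\phi_\mu(x^*)\le C(\|Z^Tg\|^2+\|c\|).\tag{4.1}$$

**Corollary 4.1.** *Let Assumption 4.1 hold and $2<p\le3$. There is a ball about $x^*$, independent of $B_1$, such that every run remaining in it converges to $x^*$.*

*Proof.* Put $\bar\mu=\|\lambda^*\|_\infty+\rho/2$. On a small ball, part 3 of Assumption 3.1 holds and Step 1 forces $\mu\ge\bar\mu$. We may also assume that (4.1) holds there for $\bar\mu$, so that its lower bounds hold for $\mu$. Theorem 3.4 gives a subsequence converging to $x^*$. Hence $\phi_k\downarrow\phi_\mu(x^*)$, and $x_k\to x^*$ by (4.1). □

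For the rest of this section, let $2<p<3$ and $x_k\to x^*$. Part 3 of Assumption 3.1 then holds automatically.

Replacing $Z$ by $Z(H^*)^{-1/2}$ and $B_k$ by $(H^*)^{-1/2}B_k(H^*)^{-1/2}$ changes neither the iterates nor (1.3). We may therefore assume $H^*=I$. Put $\Delta_k=\phi_k-\phi_\mu(x^*)$, which we may take in $(0,\frac12]$. Applying (4.1) to $\mu$ and to a slightly smaller parameter gives

$$\Delta_k\asymp\|r_k\|^2+\|c_k\|,\qquad\|x_k-x^*\|^2\le C\Delta_k,\qquad\Omega_k\le\Delta_k.\tag{4.2}$$

### 4.2. The number of vertical updates

Define

$$\kappa=\max\Big\{1,\ \frac2{7-2p},\ \frac{4-p}{2(3-p)(p-1)}\Big\},\qquad I_k=\int_{\Delta_k}^1z^{-\kappa}\,dz.\tag{4.3}$$

The maximum is the first entry for $p\le5/2$, the second for $5/2\le p\le8/3$, and the third for $p\ge8/3$.

**Lemma 4.2.** *The number $N_k$ of vertical updates before iteration $k$ is at most $CI_k$. Moreover, $\|B_k\|\le C\Delta_k^{-\kappa(p-2)}I_k$.*

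*Proof.* Let $w_k=\Delta_k^{-\kappa(p-2)}$, which is at least 1 and increases with $k$. We show that

$$\frac{\psi_{k+1}-\psi_k}{w_k}+N_{k+1}-N_k\le C\,\frac{\Omega_k}{\Delta_k^\kappa}.\tag{4.4}$$

This is trivial if the update is skipped. At a horizontal step, $\psi$ increases by at most $C$, and it increases only if $\Omega_k\ge\gamma\Delta_k$. It remains to treat a vertical update. Drop the index, recall that $\|c\|\le C\Omega$, and fix a small $\varepsilon>0$.

*Case 1: $\Omega\le\varepsilon\Delta^\kappa$.* Then $\|c\|\le\Delta^\kappa$ and $\|r\|^2\ge\gamma\Delta$. Since $\kappa(\frac72-p)\ge1$,

$$\frac{\|r\|^2}{\|c\|^{3-p}\sqrt\Omega}\ge\gamma\Delta\,\Omega^{p-7/2}\ge\gamma\varepsilon^{-1/2}.$$

For small $\varepsilon$, (3.10) gives $\psi_+-\psi\le-\|c\|^{2-p}\le-w$, and (4.4) follows.

*Case 2: $\Omega>\varepsilon\Delta^\kappa$.* The term $N_{k+1}-N_k=1$ is absorbed by the right side of (4.4). So it suffices to show that

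$$\psi_+-\psi\le Cw\,\Omega/\Delta^\kappa=C\,\Omega\Delta^{-\kappa(p-1)}.$$

If $\|c\|\ge\|r\|^2$, then $\|c\|\ge\gamma\Delta$ and $\psi_+-\psi\le C\Delta^{2-p}\le Cw$, as required.

Otherwise $\|r\|^2\ge\gamma\Delta$. By (3.10), $\psi$ can increase only if $\|c\|^{3-p}\ge\gamma\Delta/\sqrt\Omega$. Therefore

$$\psi_+-\psi\le C(\sqrt\Omega/\Delta)^{(p-2)/(3-p)}.$$

The ratio of this bound to $\Omega\Delta^{-\kappa(p-1)}$ is monotone in $\Omega\in[\varepsilon\Delta^\kappa,\Delta]$. At the two endpoints it is a constant times a power of $\Delta$, with exponents

$$\frac{p-2}{3-p}\Big(\kappa\big(\tfrac72-p\big)-1\Big)\qquad\text{and}\qquad\kappa(p-1)-\frac{4-p}{2(3-p)}.$$

Both are nonnegative by (4.3). This proves (4.4).

Since $\psi>0$ and $w$ increases, summing (4.4) gives

$$\psi_k/w_k+N_k\le C+C\sum_{j<k}\Omega_j/\Delta_j^\kappa.$$

Each term of the sum is at most the integral of $z^{-\kappa}$ over $[\Delta_{j+m+2},\Delta_j]$. So the terms with $j+m+2\le k$ total at most $(m+2)I_k$. Each of the other $m+1$ terms is at most $\Delta_k^{1-\kappa}\le CI_k$. □

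At any vertical step, $\|r_k\|\le K\|B_k\|\|c_k\|$, so $\Delta_k\le C(1+\|B_k\|)\|c_k\|$. Also $\|c_k\|\le C\Delta_k$. Lemma 4.2 now gives

$$\ln(1/\|c_k\|)\asymp\ln(1/\Delta_k)\qquad\text{at vertical steps.}\tag{4.5}$$

### 4.3. Recovery from a vertical update

A vertical update can increase $\psi$ by a power of $1/\Delta_k$, which is too much to yield a linear rate. We therefore use a second potential,

$$\Psi(B)=2\ln\det(I+B)-\ln\det B\ \ge\ \ln(1+\|B\|).$$

**Lemma 4.3.** *For each $\alpha_0\in(0,1)$ there are $\varepsilon>0$ and $M\ge1$ with the following property. Let $B$ be positive definite, $\|u\|=1$, $r=-Bu$ and $q=u^TBu$. Suppose that $\alpha_0\min\{1,q\}\le\alpha\le1$, $\omega\ge0$, and*

$$\|y-u\|\le\varepsilon,\qquad\|r_+-r-\alpha u\|\le\varepsilon,\qquad0\le\omega_+\le(1-\alpha)\omega+\varepsilon.$$

*Let $B_+$ be the BFGS update of $B$ with the pair $(u,y)$. Then $\chi=r^T(I+B)^{-1}r+\omega$ and $\chi_+=r_+^T(I+B_+)^{-1}r_++\omega_+$ satisfy*

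$$\ln(\chi_+/\chi)+M\big(\Psi(B_+)-\Psi(B)\big)\le-\alpha_0/4.$$

*Proof.* The constants $C$ in this proof are absolute. Put $\beta=u^TB(I+B)^{-1}u$, so that $r^T(I+B)^{-1}r=q-\beta$. The matrix $T=I+B-rr^T/q$ satisfies

$$T\succeq I,\qquad Tu=u,\qquad\det T=\frac\beta q\det(I+B),\qquad r^TT^{-1}r=\frac{q(q-\beta)}\beta.$$

Now $I+B_+=T+yy^T/u^Ty$ and $\det B_+=(u^Ty/q)\det B$. Hence

$$\Psi(B_+)-\Psi(B)\le\ln\sigma+C\varepsilon,\qquad\sigma:=4\beta^2/q.\tag{4.6}$$

Next, $I+B_+\succeq(1-C\varepsilon)(T+uu^T)$, and

$$F:=(r+\alpha u)^T(T+uu^T)^{-1}(r+\alpha u)=\frac{q(q-\beta)}\beta-q^2+\frac{(\alpha-q)^2}2.$$

Therefore

$$\frac{\chi_+}\chi\le\max\Big\{1-\alpha,\ \frac{(1+C\varepsilon)F+C\varepsilon}{q-\beta}\Big\}.\tag{4.7}$$

Jensen's inequality gives $\beta\le q/(1+q)$, so $\sigma\le4q/(1+q)^2\le1$. It follows that

$$\sigma/4\le q\le4/\sigma,\qquad\beta\ge\sigma/4,\qquad q-\beta\ge\sigma^2/16.$$

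Thus $\chi_+/\chi\le C\sigma^{-5}$ in all cases.

As $\sigma\to1$, we have $q\to1$, $\beta\to\frac12$ and $F-\frac12(1-\alpha)^2\to0$. So there is $\sigma_0<1$ such that (4.7) is at most $1-\alpha_0/2$ when $\sigma\ge\sigma_0$ and $\varepsilon$ is small. Choose $M\ge1$ so that $\ln(C\sigma^{-5})+M\ln\sigma\le-\alpha_0/2$ for $\sigma\le\sigma_0$. Finally, reduce $\varepsilon$ until $M$ times the error term in (4.6) is at most $\alpha_0/4$. □

**Lemma 4.4.** *Let $S^k$ be the set of vertical updates before iteration $k$. If $K$ is large enough, then*

$$k\le C\ln\frac1{\Delta_k}+C\sum_{j\in S^k}\ln\frac1{\Delta_j}.$$

*Proof.* Define

$$\chi_k=r_k^T(I+B_k)^{-1}r_k+\|c_k\|^{3/2},\qquad V_k=\ln\chi_k+M\Psi(B_k).$$

Then

$$V_k\ge\ln(\|r_k\|^2+\|c_k\|^{3/2})\ge\tfrac32\ln\Delta_k-C.\tag{4.8}$$

*Horizontal steps.* We have $r_{k+1}-r_k-y_k=(Z_{k+1}-Z_k)^T\nabla_xL(x_{k+1},\lambda_k)=o(\|s_k\|)$. Since $H^*=I$,

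$$\|y_k-s_k\|+\|r_{k+1}-r_k-s_k\|\le(C/K+o(1))\|s_k\|,$$

with $C$ independent of $K$. By (3.3) and the convexity of $z^{3/2}$,

$$\|c_{k+1}\|^{3/2}\le(1-\alpha_k)\|c_k\|^{3/2}+C\|s_k\|\|u_k\|^2,$$

and $s_k\to0$. So for large $K$ and $k$, Lemma 4.3 applies with

$$u=\frac{u_k}{\|u_k\|},\qquad y=\frac{y_k}{\|s_k\|},\qquad r_+=\frac{r_{k+1}}{\|u_k\|},\qquad\omega=\frac{\|c_k\|^{3/2}}{\|u_k\|^2},\qquad\omega_+=\frac{\|c_{k+1}\|^{3/2}}{\|u_k\|^2}.$$

It gives $V_{k+1}\le V_k-\alpha_0/4$.

*Skipped updates.* Here $B$ is unchanged, $\|c_{k+1}\|\le\|c_k\|$, and $\|r_{k+1}-r_k\|\le C\|c_k\|\le C\|c_k\|^{1/4}\sqrt{\chi_k}$. Thus $V_{k+1}\le V_k+o(1)$.

*Vertical updates.* Here $\chi_k\ge\|c_k\|^{3/2}$, $\chi_{k+1}\le C$, and

$$\Psi(B_{k+1})-\Psi(B_k)\le2\ln\Big(1+\frac{\|y_k\|^2}{s_k^Ty_k}\Big)+\ln\frac{s_k^TB_ks_k}{s_k^Ty_k}.$$

By (3.8) and (4.5), $V_{k+1}\le V_k+C\ln(1/\Delta_k)$.

Let $n_k$ be the number of horizontal steps before $k$. Summing these bounds and using (4.8), we get

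$$n_k\le C\ln(1/\Delta_k)+C\sum_{j\in S^k}\ln(1/\Delta_j)+o(k).\tag{4.9}$$

If steps $j,\dots,j+N$ are all vertical, then (3.7) and (4.5) give $\ln(1/\Delta_{j+N})\ge\gamma(3/2)^N\ln(1/\Delta_j)$. So for a fixed large $N$, every block of $N+1$ steps either contains a horizontal step or halves $\Delta$. Hence $k\le C(n_k+\ln(1/\Delta_k))$, and (4.9) completes the proof. □

### 4.4. Rates of convergence

**Theorem 4.5.** *Let Assumption 4.1 hold and $x_k\to x^*$.*

1. *If $2<p<5/2$, the convergence is R-linear.*
2. *If $p=5/2$, then $\|x_k-x^*\|=O(e^{-\gamma\sqrt k})$ for some $\gamma>0$.*
3. *If $5/2<p<3$, then $\|x_k-x^*\|=O((\ln k/k)^b)$, where*
$$b=\frac{7-2p}{4p-10}\ \text{ for }p\le\tfrac83,\qquad b=\frac{(3-p)(p-1)}{(2p-5)(p-2)}\ \text{ for }p\ge\tfrac83.$$

*Proof.* Let $p<5/2$, so that $\kappa=1$. At a vertical step, Lemma 4.2 gives

$$\|r_k\|\le K\|B_k\|\|c_k\|\le C\Delta_k^{3-p}\ln(1/\Delta_k).$$

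Since $6-2p>1$, for large vertical $k$ we obtain

$$\Delta_{k+1}\le C(\|r_k\|^2+\|c_k\|^2)\le\Delta_k^{1+\gamma}.$$

The terms of the sum in Lemma 4.4 therefore grow at least geometrically, and the sum is at most $C\ln(1/\Delta_k)$. Thus $\Delta_k\le e^{-\gamma k}$, and part 1 follows from (4.2).

For $p\ge5/2$, Lemmas 4.2 and 4.4 give $k\le CI_k\ln(1/\Delta_k)$. If $p=5/2$, then $I_k=\ln(1/\Delta_k)$, which proves part 2. If $p>5/2$, then $I_k\le C\Delta_k^{1-\kappa}$, so $\Delta_k^{\kappa-1}\le C\ln k/k$. This proves part 3 with $b=1/(2\kappa-2)$. □

## 5. Examples

Both examples have $x=(a,w)\in\mathbb R^2\times\mathbb R^2$ and the form

$$\min\ \tfrac12\|a+w\|^2+\tfrac12\|w\|^2\quad\text{subject to}\quad w-Q(a)=0.\tag{5.1}$$

Here $Q$ is $C^2$ and vanishes at the origin together with its first two derivatives. We take

$$Z=\begin{pmatrix}I\\\nabla Q^T\end{pmatrix},\qquad A_L^{-1}=(0\ \ I),\qquad Z_L^{-1}=(I\ \ 0).$$

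The origin is the unique global minimizer. It is a strong minimizer, with $\lambda^*=0$ and $H^*=I$.

The line search halves the step, as in the experiments of [15]. The parameters $\eta$, $\rho$ and the initial $\mu$ are arbitrary. We will have $\nabla Q=0$ at every iterate, so that

$$r_k=a_k+w_k,\qquad v_k=(0,-c_k),\qquad y_k=r_{k+1}-r_k=\alpha_k(u_k-c_k).\tag{5.2}$$

### 5.1. A two-step cycle

We first describe the cycle in terms of $r$ and $W=B^{-1}$ alone. A subscript $\perp$ denotes rotation through $\pi/2$. Given $0\prec W\preceq I$ and $r\ne0$, write

$$s=-Wr=\sigma\hat s,\qquad\|\hat s\|=1,\qquad-r=X\hat s+Y\hat s_\perp,\qquad\omega=\hat s_\perp^TW\hat s_\perp.$$

Then $0<\sigma\le X$ and $\omega\le1$. For small $\epsilon>0$ and $1\le|\xi|\le2$, the first step of the cycle uses

$$y=\xi\sigma(\hat s_\perp+\xi\epsilon\hat s),\qquad c=s-y.\tag{5.3}$$

Thus $s^Ty=\xi^2\epsilon\sigma^2$ and $\sigma\le\|c\|\le3\sigma$.

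Let $W'$ be the update (2.1) with this pair, and put $r'=r+y$ and $u'=-W'r'$. The second step moves a distance $\ell$ along $e=u'/\|u'\|$. It replaces $r'$ by $r'+\ell e$ and updates $W'$ to $W''$ with the pair $(\ell e,\ell e)$.

**Lemma 5.1.** *Suppose $\sqrt\omega\,|Y|\le2X$. As $\epsilon/\omega\to0$, uniformly in the other data,*

$$e=\hat s+O(\epsilon),\qquad\|u'\|=\frac{\omega X}{\xi^2\epsilon^2}\big(1+O(\epsilon/\omega)\big),$$

$$W''=ee^T+\bar\epsilon\,e_\perp e_\perp^T,\qquad\bar\epsilon=\epsilon\big(1+O(\epsilon/\omega)\big).$$

*Proof.* By (2.1),

$$W'=\omega zz^T+\frac{\hat s\hat s^T}{\xi^2\epsilon},\qquad z=\hat s_\perp-\frac{\hat s}{\xi\epsilon}.$$

Since $W'y=s$, we get $u'=U(\hat s-\xi\epsilon\hat s_\perp)+U'\hat s$, where

$$U=\frac{\omega(X-\xi\epsilon Y)}{\xi^2\epsilon^2},\qquad U'=\frac X{\xi^2\epsilon}-\sigma.$$

Both $\xi\epsilon Y/X$ and $U'/U$ are $O(\epsilon/\omega)$. Put $\vartheta=U/(U+U')=1+O(\epsilon/\omega)$. Then $u'=(U+U')(\hat s-\vartheta\xi\epsilon\hat s_\perp)$, which gives the first two estimates. The second update has $P=e_\perp e_\perp^T$, so $W''$ has the stated form with

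$$\bar\epsilon=e_\perp^TW'e_\perp=\frac{\omega(1-\vartheta)^2+\vartheta^2\epsilon}{1+\vartheta^2\xi^2\epsilon^2}.\qquad\square$$

Write $-r'=X'e+Ge_\perp$. Given a small angle $\theta>0$, choose $\ell=X'-\bar\epsilon G\cot\theta$. The cycle then ends at

$$W=ee^T+\bar\epsilon\,e_\perp e_\perp^T,\qquad-r=G(\bar\epsilon\cot\theta\ e+e_\perp).\tag{5.4}$$

We call (5.4), with $G>0$, a *state* with parameters $(\bar\epsilon,G,\theta)$ and axis $e$.

Suppose that $\ell=X(1+o(1))$, uniformly in $\xi$. Then $\ell/\|u'\|=(1+o(1))\xi^2\epsilon^2/\omega$. This ratio is small, is continuous in $\xi$, and changes by a factor $4+o(1)$ as $|\xi|$ goes from 1 to 2. Hence *we can choose $\xi$, of either sign, so that $\ell/\|u'\|=2^{-i}$ for an integer $i\ge1$*. We always do so.

From now on, subscripts count cycles.

**Lemma 5.2.** *Let $\theta_j\downarrow0$, $\theta_{j+1}/\theta_j\to1$ and $0<\epsilon_j=o(\theta_j^3)$. For large $J$, start from any state $(\bar\epsilon_J,G_J,\theta_J)$ with $|\bar\epsilon_J/\epsilon_J-1|\le\theta_J$. In cycle $j$ use $\epsilon=\epsilon_{j+1}$, $\theta=\theta_{j+1}$ and either sign of $\xi_j$. Then the cycles continue indefinitely and, uniformly as $j\to\infty$,*

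$$\sigma_j=\frac{\epsilon_jG_j}{\theta_j}(1+O(\theta_j)),\qquad\ell_j\sim X_j'\sim G_j\theta_j,\qquad\frac{G_{j+1}}{G_j}=1-\frac{\theta_j^2}2+o(\theta_j^2),$$

$$r_{j+1}-r_j=G_j\theta_j\hat s_j+o(G_j\theta_j^2).$$

*In cycle $j$ the axis turns through $\theta_j+o(\theta_j^3)$.*

*Proof.* In state $j$, the vector $\hat s_j$ is the axis turned through $\theta_j$, and $\sigma_j=\bar\epsilon_jG_j/\sin\theta_j=o(G_j\theta_j^2)$. Thus

$$X_j=G_j(\sin\theta_j+o(\theta_j^2)),\qquad Y_j=G_j(\cos\theta_j+o(\theta_j^2)),\qquad\omega_j\sim\theta_j^2.$$

Lemma 5.1 applies with $\epsilon_{j+1}/\omega_j=o(\theta_j)$. It restores the hypothesis $|\bar\epsilon_{j+1}/\epsilon_{j+1}-1|\le\theta_{j+1}$, and gives $e_{j+1}=\hat s_j+o(\theta_j^3)$.

Since $\|y_j\|\le3\sigma_j$, each of $X_j'-X_j$, $G_{j+1}-Y_j$ and $\ell_j-X_j'$ is $o(G_j\theta_j^2)$. All the assertions follow. □

We now realize the cycles as a run on (5.1). Suppose the vectors $c_j$ of (5.3) are summable, and define

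$$Q_j=\sum_{i>j}c_i,\qquad a_j=r_j-Q_{j-1},\qquad a_j'=a_j+s_j.$$

**Lemma 5.3.** *Let $Q=Q_j$ and $\nabla Q=0$ at both $a_j$ and $a_j'$, and let $r_j$ be bounded. Suppose that for every cycle the numbers*

$$\sigma_j,\qquad\zeta\sigma_j^{p-2}/\epsilon_{j+1},\qquad\sigma_{j+1}/\ell_j^2,\qquad|\ell_j/X_j'-1|\tag{5.5}$$

*are sufficiently small. Then Algorithm 2.1, started at $(a_j,Q_{j-1})$ with matrix $W_j^{-1}$, performs cycle $j$. It passes through $(a_j',Q_j)$ and arrives at $(a_{j+1},Q_j)$ with matrix $W_{j+1}^{-1}$.*

*Proof.* The multipliers are bounded, and hence so is $\mu$. At $(a_j,Q_{j-1})$ the reduced gradient is $r_j$ and the constraint value is $c_j$. The unit step reaches the feasible point $(a_j',Q_j)$. It changes the merit function by $D\phi_\mu+O(\sigma_j^2)$, where $D\phi_\mu\le-\rho\sigma_j$, so it is accepted. By (5.2), the secant vector is $s_j-c_j=y_j$. The update is made, since $\epsilon_{j+1}\sigma_j^2>\zeta(3\sigma_j)^p$.

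The next direction is $(u_j',0)$. A move of length $l$ along it changes the merit function by

$$-X_j'l+\tfrac12l^2+\mu\|Q_j-Q(a_j'+le_{j+1})\|_1.$$

Every $l>2(1-\eta)X_j'$ is therefore rejected. This includes the trial lengths $2^i\ell_j,\dots,2\ell_j$.

The length $\ell_j$ reaches $(a_{j+1},Q_j)$, where the penalty term is $\mu\|c_{j+1}\|_1=O(\sigma_{j+1})$. This is negligible against $\ell_j^2$, and $\eta<\frac12$, so the step is accepted. It has $v=0$ and $y=s$, so the update is made. □

### 5.2. Failure of convergence for $p>3$

**Theorem 5.4.** *There is a $C^2$ function $Q$, which is $C^\infty$ away from the origin, with the following property. Let $p>3$ and $\zeta\ge0$, and let $U$ be any neighborhood of $x^*=0$. Then some run on (5.1), with $B_1=I=H^*$, stays in $U$ and converges to a feasible point that is not a Kuhn–Tucker point.*

*If only one such run is required, $Q$ can be taken $C^\infty$ everywhere, with arbitrarily small $C^2$ norm.*

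*Proof.* Take $\theta_j=j^{-2}$ and $\epsilon_j=2^{-j}$. For large $J$, put $S=J^72^{-J}$.

Begin with a cycle numbered $J-1$ in which $W=I$, $r=-S\hat s$, $\epsilon=\epsilon_J$, $\theta=\theta_J$ and $\xi<0$. Here $X=\sigma=S$, $Y=0$ and $\omega=1$. By Lemma 5.1,

$$\ell_{J-1}\sim X_{J-1}'\sim S,\qquad G_J\sim|\xi|S,\qquad\bar\epsilon_J=\epsilon_J(1+O(\epsilon_J)).$$

Continue by Lemma 5.2. Since $\sum\theta_j^2<\infty$, for all $j\ge J$ we have

$$G_j\asymp S,\qquad\sigma_j\asymp Sj^22^{-j},\qquad\ell_j\asymp Sj^{-2}.$$

Consequently, for all $j\ge J-1$,

$$\|Q_j\|\le C\sigma_{j+1},\qquad\sigma_{j+1}/\ell_j^2\le C/J,\qquad\sigma_j^{p-2}/\epsilon_{j+1}\le Cj^{7(p-2)}2^{-(p-3)j}.$$

So the numbers (5.5) tend to zero uniformly as $J\to\infty$.

The total turning angle is $O(1/J)$, so the points $r_j$, $j\ge J$, advance in a nearly fixed direction. Hence, for a small $\gamma$, the discs of radius $\gamma\ell_j$ about them are disjoint. For large $J$, both $a_j$ and $a_j'$ lie in the concentric disc of half that radius.

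In terms of the data $\xi,\hat s$ of the initial cycle, and up to errors $o(S)$,

$$a_{J-1}=\xi S\hat s_\perp-2S\hat s,\qquad a_{J-1}'=\xi S\hat s_\perp-S\hat s,\qquad r_j=\xi S\hat s_\perp\quad(j\ge J).$$

We may therefore add discs of radius $S/4$ about $a_{J-1}$ and $a_{J-1}'$. All the discs are disjoint and lie in the annulus $S/2\le\|a\|\le4S$.

On each disc place a scaled copy of a fixed $C^\infty$ bump function, equal to the corresponding $Q_j$ on the disc of half the radius. Let $Q^{(J)}$ be the sum. The $N$th derivatives of a bump from cycle $j$ are $O(\sigma_{j+1}/\ell_j^N)$, which is summable in $j$ for each $N$. Thus $Q^{(J)}$ is $C^\infty$, and its $C^2$ norm is $O(1/J)$.

By Lemma 5.3, the algorithm follows these cycles. The iterates stay within $O(S)$ of the origin and converge to a feasible point, where the reduced gradient has norm $\lim G_j>0$. This proves the last assertion.

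For the first assertion, add the functions $Q^{(J)}$ over all large multiples $J$ of 10. Their annuli are disjoint and their $C^2$ norms tend to zero. So the sum is $C^2$, with vanishing value and first two derivatives at the origin. It does not depend on $p$ or $\zeta$, and every sufficiently large $J$ in the sum supplies a run. □

For small $U$ these runs satisfy Assumption 3.1. Thus neither Theorem 3.4 nor Corollary 4.1 extends to any $p>3$, or to the test $s_k^Ty_k>0$.

### 5.3. Sublinear convergence for $p>5/2$

**Theorem 5.5.** *Let $5/2<p\le3$, $\zeta>0$ and $b>(7-2p)/(4p-10)$. There are a $C^2$ function $Q$, a point $x_1$ and a positive definite $B_1$ for which the run on (5.1) satisfies $\|x_k-x^*\|=k^{-b+o(1)}$.*

*Proof.* The hypothesis on $b$ says that $(p-2)(2b+1)>b+\frac32$. So we can choose $\beta>b+\frac32$ with $(p-2)(\beta+b-\frac12)>\beta$.

Apply Lemma 5.2 with $\theta_j=\sqrt{2b/j}$ and $\epsilon_j=j^{-\beta}$. Choose the sign of each $\xi_j$ so that the partial sums of the $\xi_j$ stay in $[-2,2]$. Then

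$$G_j=j^{-b+o(1)},\qquad\ell_j=j^{-b-1/2+o(1)},\qquad\sigma_j=j^{-\beta-b+1/2+o(1)}.$$

The $c_j$ are summable and the numbers (5.5) tend to zero. We discard enough initial cycles for Lemma 5.3 to apply. It remains to construct $Q$.

*Separation.* By (5.4) and Lemma 5.2, $\|r_l\|-\|r_{l+1}\|\sim\frac12G_l\theta_l^2$, and $r_l$ turns through $\theta_l(1+o(1))$ in cycle $l$. For $i\le l\le i+1/\theta_i$ we have $\theta_l\sim\theta_i$ and $G_l\sim G_i$.

If $0<j-i\le1/\theta_i$, the angle from $r_i$ to $r_j$ lies between $\theta_i/2$ and 2. If $j-i>1/\theta_i$, then $\|r_i\|-\|r_j\|\ge\gamma G_i\theta_i$. In either case,

$$\|r_i-r_j\|\ge\gamma\ell_i\qquad(j>i).\tag{5.6}$$

*Variation of the values.* Put $\nu_l=\epsilon_l/\theta_l^2$ and $E_l=\nu_lG_l\theta_l^2$. Then $\nu_l$ decreases, $\nu_l=o(\ell_l)$ and $\sigma_l\sim\nu_l\ell_l$. By (5.3) and Lemma 5.2,

$$c_l=\nu_l(r_{l+1}-r_l)-\xi_l\sigma_l\hat s_{l\perp}+O(E_l),$$

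$$|\nu_{l+1}-\nu_l|\,G_l=O(E_l),\qquad\|\sigma_{l+1}\hat s_{l+1}-\sigma_l\hat s_l\|=O(E_l).$$

Sum the first two terms of $c_l$ by parts, using the bounded partial sums of the $\xi_l$ in the second. This gives

$$\sum_{l=i}^{j-1}c_l=\nu_i(r_j-r_i)+O(\sigma_i)+O\Big(\sum_{l=i}^{j-1}E_l\Big).$$

The last sum is at most $C\nu_i(\|r_i\|-\|r_j\|)$. Shifting the range of summation by one costs $O(\sigma_i)$. With (5.6), we conclude that

$$\|Q_i-Q_j\|\le C\nu_i\|r_i-r_j\|\le C(\nu_i/\ell_i)\|r_i-r_j\|^2.\tag{5.7}$$

Both (5.6) and (5.7) extend to $j=\infty$, with $r_\infty=Q_\infty=0$.

*Extension.* The points $a_j$ and $a_j'$ are within $O(\sigma_j)$ of $r_j-Q_j$. By (5.6) and (5.7), the distance between points from cycles $i<j$ is therefore $\|r_i-r_j\|(1+O(\nu_i))$.

On the compact set $F=\{0\}\cup\{a_j,a_j'\}_j$, assign the value $0$ at the origin and the value $Q_j$ at $a_j$ and $a_j'$. Points from cycles $i<j$ can be close only if $i$ is large, and $\nu_i/\ell_i\to0$. So (5.7) shows that

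$$\|Q(z)-Q(z')\|=o(\|z-z'\|^2)\quad\text{uniformly on }F\text{ as }\|z-z'\|\to0.$$

By Whitney's extension theorem [14], such a function has a $C^2$ extension to $\mathbb R^2$ whose first and second derivatives vanish on $F$.

Lemma 5.3 now applies. Both iterates of cycle $j$ have norm $\asymp G_j=j^{-b+o(1)}$, which proves the theorem. □

For $5/2<p\le8/3$, Theorem 5.5 shows that the exponent in Theorem 4.5 cannot be increased.

## 6. Conclusions

With full-step gradient differences, RHSQP needs an update criterion stronger than $s_k^Ty_k>0$, even close to a solution and with an exact initial matrix. However, the criterion need not enforce the usual bounds (1.2). Under our assumptions, the exponent in the positive curvature criterion can be raised to any $p<5/2$ without losing R-linear convergence, and to $p=3$ without losing convergence. Neither threshold can be increased for $C^2$ problems.

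We have not decided whether the rate is R-linear at $p=5/2$, and our upper and lower bounds do not match for $8/3<p\le3$. The slow example is only $C^2$, so we do not claim that $5/2$ remains critical for smoother problems. We have not treated Fletcher's merit function. Both examples are finely tuned, and they describe the worst case rather than typical behavior.
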